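# Local Minima of the Integrated Absolute Error in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The normalized integrated absolute error of the Nadaraya–Watson estimate has a limit with a single minimum in the bandwidth. We study how far this uniqueness extends to the error of the observed sample. We assume normal errors, a twice continuously differentiable regression function and design density, a leading bias that is not identically zero, a compactly supported kernel, and bandwidths of order $n^{-1/5}$. Each of the following holds with probability tending to one. If the kernel is continuous with a piecewise Hölder derivative, the error has exactly one local minimum. If the regression function is a polynomial, then for any modulus of continuity weaker than Lipschitz some kernel with that modulus gives infinitely many local minima. The uniform kernel with a uniform design gives at least $n^\kappa$ local minima, for every $\kappa<1/20$.

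## 1. Introduction

Suppose that $(X_i,Y_i)$, $1\le i\le n$, are independent copies of a pair with design density $f$ and regression function $r$. The estimate of Nadaraya (1964) and Watson (1964), and its loss on an interval $[a,b]$, are

$$r_n(x;h)=\frac{\sum_i Y_iK((x-X_i)/h)}{\sum_i K((x-X_i)/h)},\qquad IAE(h)=\int_a^b|r_n(x;h)-r(x)|\,dx, \tag{1.1}$$

with $0/0=0$. Jhun (1988) showed that the limit of $n^{2/5}E\{IAE(cn^{-1/5})\}$ has a unique minimizer in $c$, which bisection will locate. Related limits were studied by Hall and Wand (1988) for densities and by Wand (1990) for regression.

The best bandwidth for a given sample minimizes $IAE(h)$ itself. Convergence to a well-behaved limit says nothing about how many local minima this random curve has. The closest earlier work concerns squared error. Härdle, Hall and Marron (1988) analysed the minimizer of the realized loss for smooth kernels, Hall and Marron (1991) studied local minima of cross-validation functions, and Marron and Wand (1992) found exact risks with several local minima. We know of no corresponding result for the realized absolute error, whose curvature involves the random zeros of $r_n-r$.

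We work with normal errors and $h$ in a range $[c_1n^{-1/5},c_2n^{-1/5}]$, under the assumptions of Section 2. Theorem 1 proves uniqueness for the loss itself when $K$ is continuous with a piecewise Hölder derivative. This covers the Epanechnikov, triangular and biweight kernels, and all compactly supported kernels of Hölder smoothness greater than one.

Two examples show where the extension stops. For a polynomial $r$, Theorem 2 gives kernels of any Hölder smoothness less than one for which the loss has infinitely many local minima. The critical smoothness is therefore one. Theorem 3 shows that uniqueness also fails for the ordinary moving average under a uniform design. In both examples the limiting criterion is strictly convex.

## 2. Some Preliminaries

Assumptions:

(A.1) $Y_i=r(X_i)+\sigma\varepsilon_i$, where $\sigma>0$ and the $\varepsilon_i$ are standard normal and independent of the design.

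(A.2) Near $[a,b]$, the functions $r$ and $f$ have two continuous derivatives and $f>0$. The function $r''/2+r'f'/f$ is not identically zero on $[a,b]$.

(A.3) $K$ is a bounded symmetric density vanishing outside $[-1,1]$.

(A.4) $K$ is continuous, and the line splits into finitely many intervals inside each of which $K'$ exists and is Hölder with exponent $\beta>0$.

Assumption (A.4) is not imposed in the examples. By rescaling we take $\sigma=1$. Put $\lambda=n^{-1/5}$, $N=n\lambda=\lambda^{-4}$, $K_2=\int u^2K$, and

$$\mu=K_2(r''/2+r'f'/f),\qquad v^2=(cf)^{-1}\textstyle\int K^2,$$

$$Z(x,c)=\lambda^{-2}\{r_n(x;c\lambda)-r(x)\},\qquad J_n(c)=\int_a^b|Z(x,c)|\,dx .$$

Let $H(c)=\int_a^bE|Z_\infty|\,dx$, where $Z_\infty$ is normal with mean $c^2\mu$ and variance $v^2$. If $p_0$ is the density of $Z_\infty$ at zero, then

$$\frac{\partial^2}{\partial c^2}E|Z_\infty|=2\mu\,E\operatorname{sgn}Z_\infty+2p_0\Big(\frac{25c^2\mu^2}{4}+\frac{3v^2}{4c^2}\Big)>0. \tag{2.1}$$

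Since $H\to\infty$ at $0$ and at $\infty$, it has a unique minimizer $c^*$, as in Jhun (1988). Fix any $0<c_1<c^*<c_2$.

The *number of valleys* $M_n$ is the supremum of those $L$ for which there are $t_0<\dots<t_{2L}$ in $[c_1,c_2]$ with

$$J_n(t_{2j-1})<\min\{J_n(t_{2j-2}),J_n(t_{2j})\},\qquad 1\le j\le L.$$

There are then at least $M_n$ local minima, separated by higher values. The letter $C$ denotes a constant that may change from line to line.

**Proposition 1.** Under (A.1)–(A.3), $J_n(c)\to H(c)$ in probability for each $c$.

**Proof.** Write $P_X,E_X$ for conditioning on the design. For fixed $x$, the denominator in (1.1) exceeds half its mean except with exponentially small probability. On the exceptional event, $|r_n|\le C+\max|\varepsilon_i|$. Taylor's formula and Chebyshev's inequality now show that $EZ^2\le C$, and that the conditional mean and variance of $Z$ tend in probability to $c^2\mu$ and $v^2$. Since $Z$ is conditionally normal, $E_XJ_n(c)\to H(c)$ in mean. Values of $Z$ more than $2c\lambda$ apart are conditionally independent, so $E\operatorname{Var}_XJ_n(c)=O(\lambda)$. ■

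Now assume (A.4), and take $K'$ right continuous. With $u_i=(x-X_i)/(c\lambda)$, $S=\sum K(u_i)$ and $w_i=K(u_i)/S$, define

$$A_j=S^{-1}\sum_i u_i^jK'(u_i),\qquad T_j=\lambda^{-2}S^{-1}\sum_i u_i^jK'(u_i)(Y_i-r_n).$$

Subscripts $c$ and $s$ denote $\partial/\partial c$ and $\lambda\,\partial/\partial x$. We have $Z_c=-T_1/c$ and $Z_s=T_0/c-r'/\lambda$, and we use these formulas as definitions at exceptional points. For smooth $K$, differentiation gives

$$c(T_1)_c+c(T_2)_s=T_1+2A_1T_1-A_0T_2-A_2T_0 .$$

Hence $Z_{cc}=G_s+R$, where

$$G=\frac{T_2}{c}-\frac{3K_2r'}{\lambda},\qquad R=3K_2r''+\frac{A_0T_2+A_2T_0-2A_1T_1}{c^2}. \tag{2.2}$$

Neither $G$ nor $R$ involves $K''$.

**Proposition 2.** Assume (A.1)–(A.4), and let $\gamma=\min(\beta,1/2)$. On a set of designs of probability tending to one, the following hold uniformly for $x,x'\in[a,b]$ and $c\in[c_1,c_2]$.

(i) Under $P_X$, the vector $(Z,Z_c,Z_s,G)$ is normal with mean $(c^2\mu,2c\mu,0,0)+o(1)$. Up to $o(1)$, its covariance is $(cf)^{-1}$ times the Gram matrix in $L^2$ of
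$$K,\qquad -(K+uK')/c,\qquad K'/c,\qquad u^2K'/c .$$
Also $E_X(R-6\mu+2Z_c/c)^2=o(1)$.

(ii) If $|x-x'|\le d\lambda$ and $\lambda\le d\le1$, then $E_X|Z_s(x,c)-Z_s(x',c)|\le Cd^\gamma$.

(iii) $E_X\sup(|Z|+|Z_c|+|Z_s|)\le C$, the supremum being over all $c$ and over $x$ in any given subinterval of length $4c_2\lambda$.

**Proof.** Apply Bernstein's inequality on a grid of polynomial size. With probability tending to one, the number of design points in every interval of length $O(\lambda)$ near $[a,b]$ is within $C\sqrt{N\log n}$ of its mean. In the same way, for any finite list of bounded, compactly supported, piecewise Hölder functions $g$,

$$\sum_i g(u_i)=cN\Big\{f\int g-c\lambda f'\int ug+O(\lambda^2\log n)\Big\} \tag{2.3}$$

uniformly. The interval counts control the jumps of $g$ between grid points.

Insert $r(X_i)=r-c\lambda u_ir'+c^2\lambda^2u_i^2r''/2+o(\lambda^2)$, and use $\int uK'=-1$ and $\int u^3K'=-3K_2$. This gives the means in (i). The coefficient of $\varepsilon_i$ in $T_j$ is $\lambda^{-2}\{u_i^jK'(u_i)-A_jK(u_i)\}/S$, which gives the covariances. The claim on $R$ follows from (2.2) and

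$$A_0=c\lambda f'/f+o(\lambda),\qquad A_1=-1+o(1),\qquad A_2=3K_2c\lambda f'/f+o(\lambda).$$

Suppose that $(x/\lambda,c)$ moves by at most $d\in[\lambda,1]$. At most $CNd$ of the $u_i$ cross a break point of $K'$. The coefficient vectors of $\varepsilon$ in $Z,Z_c,Z_s$ therefore move by at most $Cd^\gamma$ in Euclidean norm. This proves (ii) for the centered variables.

For the means, put $p_i=(w_i)_s$. Then $\sum p_i=0$ and $\sum p_iX_i=\lambda\{1+O(\lambda^2\log n)\}$, and Cauchy–Schwarz gives $\sum|p_i(x)-p_i(x')|\le Cd^\gamma$. The tangent line of $r$ at $x$ contributes $O(\lambda\log n)$ to $E_XZ_s$ at both points. The remainder of $r$ is $O(\lambda^2)$ on the windows and has derivative $O(d\lambda)$ at $x'$, so it contributes $O(d^\gamma)$ to the difference.

The lines on which some $u_i$ is a break point cut the parameter rectangle in (iii) into $O(n^2)$ pieces. On each piece the coefficient vectors are uniformly Hölder. Use this for radii $\eta<C\lambda^\gamma$, and the preceding bound for larger radii. The covering numbers in the canonical metric are then at most $C\eta^{-C}$, and Dudley's entropy bound gives (iii). ■

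## 3. Results

We first prove uniqueness. Until the end of Theorem 1, fix a design as in Proposition 2, with $n$ large. For $0<\tau\le\lambda$, let $\psi$ be an even convex $C^2$ function equal to $|z|$ for $|z|\ge\tau$, and put $J^\tau(c)=\int_a^b\psi(Z)\,dx$. Constants will not depend on $\tau$ or $c$.

The derivative $D^\tau=(J^\tau)'=\int\psi'(Z)Z_c\,dx$ is Lipschitz, and for almost every $c$,

$$(D^\tau)'=\int_a^b q\,dx+\lambda\big[\psi'(Z)G\big]_a^b,\qquad q=\psi''(Z)(Z_c^2-Z_sG)+\psi'(Z)R. \tag{3.1}$$

For smooth $K$ this follows from (2.2) by parts. Under (A.4) it follows by mollifying $K$ and using bounded convergence. Write the right side of (3.1) as $U_1+U_2$, the contributions of the left and right halves of $[a,b]$, each with its own boundary term.

**Proposition 3.** There are $\kappa_0,\theta>0$ such that $E_XU_j\ge\kappa_0$ and $E_X(U_j)_-\le C\lambda^\theta$ for $j=1,2$.

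**Proof.** In the limit law of Proposition 2(i), $(Z_s,G)$ is independent of $(Z,Z_c)$ by parity. Also $EZ_sG=\operatorname{Var}Z_c$, because $\int(K+uK')^2=\int u^2K'^2$, and $\operatorname{Cov}(Z,Z_c)=-v^2/(2c)$. Thus in this law

$$E(Z_c^2-Z_sG\mid Z=0)=\frac{25c^2\mu^2}4-\frac{v^2}{4c^2},\qquad E(R\operatorname{sgn}Z)=2\mu E\operatorname{sgn}Z+\frac{2p_0v^2}{c^2}.$$

So $E_Xq$ converges uniformly to (2.1), which proves the first claim.

Cut each half into blocks of length between $\lambda/2$ and $\lambda$. On a block use the variable $s=x/\lambda$, and let $Q=\int q\,ds$ and $W=|Z_c^2-Z_sG|$. We show that, for $M=\lambda^{-1/4}$,

$$E_X(|Q|-2M)_+\le CM^{-\gamma/8}. \tag{3.2}$$

The term in $R$ has bounded second moment, so only the term in $\psi''$ needs attention.

Let $\zeta$ be $\lambda^{-2}$ times the average of those $\varepsilon_i$ with $X_i$ within $c_2\lambda$ of the block. It has a bounded density. The $T_j$ are unchanged when these errors are shifted by a common constant. Hence $Z=Z^0+\zeta$, with $(Z^0,W)$ independent of $\zeta$. Put

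$$\Phi(y)=\int\psi''(Z^0+y)W\,ds,\qquad \chi(z)=\int_{\{\Phi>M\}}\psi''(z+y)\,dy .$$

Then $0\le\chi\le2$ and $\int\chi\le4M^{-1}\int W\,ds$. By independence and Cauchy–Schwarz,

$$E_X[\Phi(\zeta);\Phi(\zeta)>M]\le CE_X\!\int W\chi(Z^0)\,ds\le C\Big\{E_X\!\int\chi(Z^0)\,ds\Big\}^{1/2}.$$

Divide the block into $O(1/d)$ intervals $I$ of length at most $d$, and let $m_I$ be the value of $Z_s$ at the left end of $I$. The chain rule gives $|\int_I\chi(Z^0)Z_s\,ds|\le\int\chi$, so

$$|m_I|\int_I\chi(Z^0)\,ds\le\int\chi+2\int_I|Z_s-m_I|\,ds .$$

Since $P_X(|m_I|<\delta)\le C\delta$, Proposition 2(ii) yields

$$E_X\int\chi(Z^0)\,ds\le C\big[\delta+\{(Md)^{-1}+d^\gamma\}/\delta\big].$$

The choice $d=M^{-1/2}$, $\delta=M^{-\gamma/4}$ proves (3.2).

The block variables have a bounded range of dependence. Truncating them at $\pm2M$ gives $E_X|U_j-E_XU_j|\le C(M\lambda^{1/2}+M^{-\gamma/8})$. Since $E_XU_j>0$, we may take $\theta=\gamma/32$. ■

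Negative curvature is thus rare. To exclude it at the random point where the slope vanishes, we need a bound on the density of the slope. We condition on all but selected Gaussian directions, as in the stratification method of Davydov, Lifshits and Smorodina (1998).

**Proposition 4.** For $j=1,2$ there is an event $\mathcal E_j$, not depending on $c$, with $P_X(\mathcal E_j^c)\le Ce^{-1/(C\lambda)}$ and

$$P_X\big(|D^\tau(c)|\le\eta,\ \mathcal E_j\ \big|\ U_j(c)\big)\le C\eta\lambda^{-1/2}\qquad\text{for all }\eta>0 .$$

**Proof.** Take $j=1$; the other case is symmetric. Place sites $10c_2\lambda$ apart in the right third of $[a,b]$, away from its ends. At a site $x_0$ put $s=(x-x_0)/\lambda$ and $y_i=(X_i-x_0)/\lambda$, and define vectors $e,e^0$ by

$$e_i=\lambda^2y_i1\{|y_i|\le c_2\},\qquad e_i^0=\lambda^2y_i1\{|y_i|\le3c_2\}.$$

Their norms are bounded above and away from zero. Adding $e$ or $e^0$ to $\varepsilon$ adds a function $g$ or $g^0$ to $Z$. The function $g$ is supported in $|s|\le2c_2$ and is bounded together with its first derivatives. On that interval the design estimates give $g^0=s+o(1)$, $g^0_s=1+o(1)$ and $g^0_c=o(1)$. They also give, uniformly,

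$$\int\operatorname{sgn}(s)\,g_c\,ds\to-\frac2{c^2}\int y^2K(y/c)\,dy=-2cK_2. \tag{3.3}$$

Let $\zeta=\langle\varepsilon,e\rangle/|e|^2$. Let $Z^z=Z+(z-\zeta)g$, which is independent of $\zeta$, and put

$$F(c,z)=\int_{|s|\le2c_2}\psi'(Z^z)Z^z_c\,ds .$$

For a constant $t$ to be chosen, call the site *good* if $\zeta\in[t,t+1]$ and $\partial F/\partial z\le-c_1K_2$ for all $c$ and all $z\in[t,t+1]$.

By Proposition 2(iii), there are constants $B\ge1$ and $p>0$ such that the event
$$\{\zeta\in[0,1],\ |Z|+|Z_c|+|Z_s|\le B\text{ for }|s|\le2c_2\text{ and all }c\}$$
has probability at least $p$. By Cauchy–Schwarz, its translate by $te^0$ has probability at least $p^2\exp(-t^2|e^0|^2)$. On the translate $\zeta\in[t,t+1]$, and for $z\in[t,t+1]$,

$$Z^z=ts+O(B),\qquad Z^z_s=t+O(B),\qquad Z^z_c=O(B).$$

Consequently

$$\frac{\partial F}{\partial z}=\int\psi'(Z^z)g_c\,ds+\int\psi''(Z^z)\,gZ_c^z\,ds=\int\operatorname{sgn}(s)g_c\,ds+O(B/t).$$

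By (3.3), a large fixed $t$ makes each site good with probability bounded away from zero. Different sites use disjoint errors. So the event $\mathcal E_1$ that at least $1/(C\lambda)$ sites are good has the stated probability, for $C$ large.

Condition on the set of good sites and on all Gaussian coordinates except their $\zeta$'s. This fixes $U_1$. The remaining $\zeta$'s are independent normal variables restricted to $[t,t+1]$, and $D^\tau(c)$ is a constant plus $\lambda\sum F(c,\zeta)$. Each $F(c,\zeta)$ has a bounded density.

If $k$ independent variables have densities at most $A$, their sum has density at most $A\sqrt{2/k}$. This consequence of theorems of Rogozin and Ball is Theorem 1.2 of Rudelson and Vershynin (2015), and it completes the proof. ■

**Theorem 1.** (uniqueness for the loss) Assume (A.1)–(A.4). With probability tending to one, there is $\hat c\in(c_1,c_2)$ such that $J_n$ is strictly decreasing on $[c_1,\hat c]$ and strictly increasing on $[\hat c,c_2]$. Moreover, $\hat c\to c^*$ in probability.

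**Proof.** By Proposition 3, the function $E_XD^\tau$ has derivative at least $2\kappa_0$. Let $c_0$ minimize its absolute value, and put $d=\lambda^{(1-\theta)/2}$.

Since $\operatorname{Var}_XD^\tau(c)\le C\lambda$, we have $D^\tau(c_0+2^kd)\ge\kappa_02^kd$ except with probability $C4^{-k}\lambda^\theta$. The negative variation of $D^\tau$ on $[c_0+2^kd,c_0+2^{k+1}d]\cap[c_1,c_2]$ exceeds $\kappa_02^kd/2$ with probability at most $C\lambda^\theta$, again by Proposition 3. The same argument applies to the left of $c_0$. Hence, except with probability $C\lambda^\theta\log n$, the inequality $|D^\tau(c)|\le\tau$ forces $|c-c_0|\le d$.

In the remaining interval we count crossings as in Rice's formula. If $D^\tau$ descends from $\tau$ to $-\tau$, then $\int\{(D^\tau)'\}_-1\{|D^\tau|\le\tau\}\,dc\ge2\tau$. By Propositions 3 and 4, a descent therefore has probability at most

$$o(1)+\frac1{2\tau}\sum_{j=1}^2\int_{|c-c_0|\le d}E_X\big[(U_j)_-;\ |D^\tau|\le\tau,\ \mathcal E_j\big]dc\le o(1)+Cd\lambda^{\theta-1/2}.$$

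This tends to zero uniformly in $\tau$.

Suppose that $J_n(t_2)>\max\{J_n(t_1),J_n(t_3)\}$ for some $t_1<t_2<t_3$. Since $J^\tau\to J_n$ uniformly as $\tau\to0$, a descent occurs for all small $\tau$. By Fatou's lemma, such a triple exists with probability $o(1)$.

Next, $D^\tau$ converges boundedly to $\int\operatorname{sgn}(Z)Z_c\,dx$, which is thus $J_n'$ almost everywhere. If $J_n$ is constant on an interval of length $\delta$, then for fixed $\eta>0$ and all small $\tau$, the set $\{|D^\tau|\le\eta\}$ has measure at least $\delta/2$. By Proposition 4 this has probability at most $Ce^{-1/(C\lambda)}+C\eta/(\delta\sqrt\lambda)$. Let $\eta\to0$ and then $\delta\to0$.

A continuous function with no such triple and no interval of constancy decreases strictly to its minimum and then increases strictly. Proposition 1, applied at $c^*$ and $c^*\pm\delta$, shows that $\hat c\to c^*$. ■

We turn to the first example. For a positive even function $p$ on $[-1,1]$, let $K_p$ be the density proportional to $(1-u^2)_+\,p(u)$. Let $\Omega_n$ be the event that the $X_i$ are rationally independent, the $Y_i$ are distinct, and each subinterval of $[a-c_1\lambda,b+c_1\lambda]$ of length $c_1\lambda/2$ contains at least three design points. Then $P(\Omega_n)\to1$.

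**Proposition 5.** Let $r$ be a nonconstant polynomial on $[a,b]$, and let $p$ be a positive even polynomial. Fix $n$ and a sample in $\Omega_n$. Suppose that the loss for $K_p$ attains its minimum over $[c_1\lambda,c_2\lambda]$ at an interior point $h_0$. Put

$$p_{t,\omega}(u)=p(u)\{1+\eta e^{tu^2}\cos\omega u\},$$

where $\eta=\eta(\omega)\to0$ and $\eta\omega\to\infty$. For every sufficiently small $t\ne0$, the number of valleys for $p_{t,\omega}$ tends to infinity with $\omega$.

**Proof.** Constants may depend on the sample. Let $r_n$, $w_i$ and $IAE$ refer to $K_p$, and put $e(x,h)=r_n(x;h)-r(x)$.

On each of finitely many intervals, $r_n(\cdot\,;h_0)$ is a rational function bounded at infinity, so it cannot coincide with $r$. Thus $e(\cdot,h_0)$ has finitely many zeros, each of finite order from either side. Let $m$ be the largest order, with $m=1$ if there are no zeros, and put $k=1+1/m$. The set where $|e(\cdot,h_0)|\le y$ has measure $O(y^{1/m})$.

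The function $e$ is Lipschitz, and its first-order expansion in $h$ has remainder $O(|h-h_0|^2)$ in $L^1$. The linear term of $IAE$ vanishes at the minimum, so

$$IAE(h)-IAE(h_0)=O(|h-h_0|^k). \tag{3.4}$$

Put $\varphi=\omega x/h$, $\vartheta_i=\omega X_i/h$ and $z_i=e^{tu_i^2}\cos(\varphi-\vartheta_i)$. The perturbation changes the estimate by

$$\frac{\eta\xi}{1+\eta\xi'},\qquad\text{where}\quad \xi=\sum w_iz_i(Y_i-r_n),\quad\xi'=\sum w_iz_i .$$

Regard the resulting change in $|e|$ as a function of $(x,h,\varphi,\vartheta)$, and let $|h-h_0|\le T/\omega$ with $T$ fixed. Moving $(x,h)$ by $O(1/\omega)=o(\eta)$ with the phases frozen alters this function by $O(1/\omega)$ where $|e(x,h_0)|\le C\eta$, and by $O(\eta/\omega)$ elsewhere. Splitting $[a,b]$ into periods of $\varphi$, we may therefore set $h=h_0$ outside the phases and average over $\varphi$. The total error is $O(\eta^{1/m}/\omega)=o(\eta^k)$.

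Write $\langle\cdot\rangle$ for this average. Up to $o(\eta^2)$ after integration in $x$, the averaged change is

$$\langle|e+\eta\xi|-|e|\rangle-\eta^2\operatorname{sgn}(e)\langle\xi\xi'\rangle .$$

As a function of $\varphi$, $\xi$ is a sinusoid with amplitude $\rho(x)=|\sum w_ie^{tu_i^2}(Y_i-r_n)e^{\mathrm i\vartheta_i}|$. The first term vanishes unless $|e|<\eta\rho$. On a side of a zero $z$ where the order is $l$, the substitution $x=z\pm\eta^{1/l}y$ shows that its integral is $\eta^{1+1/l}\{C'\rho(z)^{1+1/l}+o(1)\}$, with $C'>0$.

Together with (3.4), this shows that the perturbed loss equals

$$IAE(h_0)+\eta^k\{\Pi_t(\vartheta)+o(1)\} \tag{3.5}$$

uniformly for $|h-h_0|\le T/\omega$, where

$$\Pi_t(\vartheta)=\sum_zC_z\rho(z)^k-1\{m=1\}\int_a^b\operatorname{sgn}(e)\langle\xi\xi'\rangle\,dx .$$

The $C_z\ge0$ do not depend on $t$ or $\vartheta$, and they are positive at zeros of order $m$.

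We claim that $\Pi_t$ is not constant for small $t\ne0$. Suppose first that $m\ge2$. Then $\Pi_0(0)=0$, because $\sum w_i(Y_i-r_n)=0$. At each $z$ the terms of this sum are not all zero, so $\Pi_0$ is positive somewhere. Continuity in $t$ proves the claim.

Suppose next that $m=1$. Among three design points in $(a-c_1\lambda,a)$, choose two with $Y_i+Y_j\ne2r_n(a;h_0)$. The coefficient of $\cos(\vartheta_i-\vartheta_j)$ in the trigonometric polynomial $\Pi_t$ is $\int_{[a,b]} e^{t(u_i^2+u_j^2)}\,d\nu$. Here $\nu$ consists of finitely many atoms and the density

$$-\tfrac12\operatorname{sgn}(e)\,w_iw_j\,(Y_i+Y_j-2r_n),$$

which is nonzero just to the right of $a$. Since $u_i^2+u_j^2$ is strictly increasing on $[a,b]$, the coefficient is the Laplace transform of a nonzero compactly supported measure. Its zeros in $t$ are isolated, and the claim follows.

By Kronecker's theorem the flow $y\mapsto y(X_1,\dots,X_n)$ on the torus is minimal, so it visits any nonempty open set with bounded gaps. As $h$ ranges over $|h-h_0|\le T/\omega$, the time $y=\omega/h$ covers an interval of length at least $T/h_0^2$. For large $T$, $\Pi_t(\vartheta)$ therefore alternates as often as we wish between values near its maximum and its minimum. Now apply (3.5). ■

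**Theorem 2.** (kernels just below Lipschitz) Assume (A.1) and (A.2), with $r$ a polynomial on $[a,b]$. Let $\varpi$ be an increasing concave modulus of continuity with $\varpi(t)/t\to\infty$ as $t\to0$. Let $(c_1,c_2)$ contain the value $c^*$ of the Epanechnikov kernel. Then there is a kernel $K$ satisfying (A.3), uniformly as close to the Epanechnikov kernel as desired, such that

$$|K(u)-K(u')|\le C\varpi(|u-u'|)\qquad\text{and}\qquad P(M_n=\infty)\to1 .$$

**Proof.** We use a category argument of the kind Banach (1931) used for nowhere differentiable functions. Complete the even polynomials on $[-1,1]$ in the norm

$$\sup|p|+\sup_{u\ne u'}\frac{|p(u)-p(u')|}{\varpi(|u-u'|)}.$$

The completion contains all even $C^1$ functions. Its positive elements form an open set $\mathcal P$, which is a Baire space. Consider the events

$$\mathcal B_{n,L}(p)=\Omega_n\cap\{M_n<L\}\cap\big\{\min J_n\le\min(J_n(c_1),J_n(c_2))-1/L\big\},$$

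with $J_n$ and $M_n$ computed for $K_p$. For a fixed sample, the set of $p$ for which this event occurs is closed. By Fatou's lemma, $\mathcal O_{n,L}=\{p:P(\mathcal B_{n,L}(p))<1/L\}$ is open.

It is also dense. Let $p$ be a positive even polynomial and take $\eta=\{\varpi(1/\omega)/\omega\}^{1/2}$. Then $\eta\omega\to\infty$, and concavity gives $\|p_{t,\omega}-p\|\le C\eta/\varpi(1/\omega)\to0$. For every sample,

$$\lim_{j\to\infty}\limsup_{\omega\to\infty}1\{\mathcal B_{n,L}(p_{1/j,\omega})\}=0 .$$

Indeed, if the last condition in $\mathcal B_{n,L}$ fails for $p$, it fails for large $\omega$. If it holds and the sample is in $\Omega_n$, Proposition 5 applies. Fatou's lemma now gives $p_{1/j,\omega}\in\mathcal O_{n,L}$ for some $j$ and all large integers $\omega$.

Choose $p\in\bigcap_{n,L}\mathcal O_{n,L}$ so near $1$ that the value $c^*$ of $K_p$ lies in $(c_1,c_2)$. Let $L\to\infty$. Almost surely on $\Omega_n$, we have $M_n=\infty$ whenever $\min J_n$ is below both end values. By Proposition 1 the latter has probability tending to one. ■

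For the uniform kernel, the slope of the loss behaves locally like a random walk. We need the following crossing bound.

**Proposition 6.** Let $W(t)=w+\sum_jx_j1\{t_j\le t\}$, where the $t_j$ are finitely many independent uniform variables on $[0,1]$. Put $V=\sum x_j^2$. Suppose that $B\ge32$, $|x_j|\le B$, $|\sum x_j|\le B\sqrt V$, and that the segment from $W(0)$ to $W(1)$ meets $[-B,B]$. For $L\ge1$, the probability that $W$ makes fewer than $L$ passages from $(-\infty,-B]$ to $[B,\infty)$ is at most $C(LB^3/\sqrt V+B^{-2})$.

**Proof.** Put $d=\sqrt V/B^2$. We may assume $d>2B$, since otherwise the bound is trivial. The walk visits $[-B,B]$. By time reversal it suffices to treat the event that the first visit occurs at a time $\tau_0\le1/2$.

The drift of $W$ is $\alpha(t)=(1-t)^{-1}\sum_{t_j>t}x_j$, and its quadratic variation accrues at rate $\alpha_2(t)=(1-t)^{-1}\sum_{t_j>t}x_j^2$. Both are martingales. By Doob's inequality, $|\alpha|\le2B\sqrt V$ and $\alpha_2\ge V/2$ throughout $[0,3/4]$, except with probability $CB^{-2}$.

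Let $\tau_1$ be the first time from $\tau_0$ on at which one of these bounds fails, $|W|\ge d$, or $t=3/4$. Between $\tau_0$ and $\tau_1$, $W^2$ has drift at least $V/4$, and both processes $\pm W-W^2/(4d)$ are supermartingales. The first fact gives $E(\tau_1-\tau_0)\le16B^{-4}$, so $\tau_1=3/4$ with probability at most $CB^{-4}$.

Start at any stopping time with $|W|\le2B$, and stop when $W\le-B$ or at $\tau_1$. The function $W-W^2/(4d)$ starts at no more than $2B$ and ends at no less than $-3B$. It ends above $d/2$ if $W\ge d$, so this outcome has probability at most $10B/d$. The same holds with signs reversed. A union bound over $2L+1$ alternating legs completes the proof. ■

**Theorem 3.** (the uniform kernel) Assume (A.1) and (A.2). Let $X$ be uniform on $[0,1]$, let $0<a<b<1$, and let $K=\frac12$ on $[-1,1]$. Then $P(M_n\ge n^\kappa)\to1$ for every $\kappa<1/20$.

**Proof.** Take $\kappa>0$, and fix $\delta>0$ with $\kappa+7\delta<1/20$. Cut $[c_1\lambda,c_2\lambda]$ into intervals $I=[h_I,h_I+\ell]$ of common length $\ell\asymp n^{-3/2-\delta}$, and call their ends grid points. Put $m=n^2\ell$ and $V_0=m/\sqrt N\asymp n^{1/10-\delta}$.

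*Step 1: the slope.* The estimate is a step function with steps at the points $X_k\pm h$. Hence, for all but finitely many $h$,

$$D(h):=N\cdot IAE'(h)=N\sum_k\ \sum_{x=X_k\pm h\in[a,b]}\big(|\bar Y_+-r(x)|-|\bar Y_--r(x)|\big), \tag{3.6}$$

where $\bar Y_+$ and $\bar Y_-$ are the mean responses in $[x-h,x+h]$ and $(x-h,x+h)$.

For a pair $X_i<X_k$ put $h_{ik}=(X_k-X_i)/2$, and call it an *$I$-pair* if $h_{ik}\in I$. Let $x$ be its midpoint and $n'$ the number of points strictly between its members. Let $s$ be the sum of $Y_j-r(x)$ over those points, and put $y=Y_i-r(x)$ and $y'=Y_k-r(x)$. Call the pair *critical* if $|s|\le\log n$.

Under property (a) below, each term of (3.6) is $O(\log n)$. If $x\in[a,b]$, the jump of $D$ at $h_{ik}$ is

$$2N\Big(\frac{|s+y+y'|}{n'+2}+\frac{|s|}{n'}-\frac{|s+y|+|s+y'|}{n'+1}\Big)=\Delta_{ik}+O\Big(\frac{\log n}N\Big),$$

where

$$\Delta_{ik}=\frac{2N}{n'+1}\,\Gamma,\qquad\Gamma=|s+y+y'|+|s|-|s+y|-|s+y'| .$$

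The only other jumps occur when some $X_k\pm h$ equals $a$ or $b$.

Between jumps, a term varies with $h$ only if $r(x)$ lies between $\bar Y_-$ and $\bar Y_+$, and then at rate $O(N)$. If this condition holds even to within $O(\ell)$, the points of the open window are exactly those strictly inside a critical pair with $h_{ik}=h+O(n^{-1}\log n)$.

*Step 2: typical samples.* With probability tending to one, the following hold for all $I$. Call this event $\mathcal G$.

(a) $\max|\varepsilon_i|\le2\sqrt{\log n}$. Every subinterval of $[0,1]$ of length $t$ contains $nt+O(\sqrt{nt\log n}+\log n)$ points, and at most two if $t\le20\ell$.

(b) Every interval near $[a,b]$ of length $t\in[1/m,c_1\lambda]$ contains the left members of between $mt/C-\log^2n$ and $Cmt+\log^2n$ of the $I$-pairs.

(c) For any grid points $h,h'$, at most $C$ triples of distinct indices satisfy $\big||X_i-X_k|-2h\big|\le10\ell$ and $\big||X_j-X_k|-2h'\big|\le10\ell$.

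(d) For any grid point $h$, at most $n^{2/3}$ critical pairs near $[a,b]$ have $|h_{ik}-h|\le n^{-1}\log^2n$.

(e) Summing over $I$-pairs with midpoint in $[a,b]$, we have $|\sum\Delta_{ik}|\le n^\delta\sqrt{V_0}$ and $\sum\Delta_{ik}^2\asymp V_0$.

(f) $D$ takes both signs on the grid.

Property (a) follows from standard tail bounds and $n^3\ell^2\to0$. For (b), condition on the points in the interval. Their possible partners fill a disjoint set of measure $\asymp nt\ell$, covered at most twice, and Bernstein's inequality applies.

For (c), the probability of $q$ disjoint triples is at most $(Cn^3\ell^2)^q=O(n^{-2\delta q})$. By (a), each index lies in boundedly many triples. Take $q$ large and sum over $h,h'$.

For (d) and (e), condition on the design, rank the points, and reveal the errors from left to right. Given the errors up to rank $k'$, a pair whose right member has rank $k\ge k'$ is critical with probability at most

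$$C\log n\,\{1+\min(k-k',N)\}^{-1/2}. \tag{3.7}$$

Let $\mathcal N$ count the critical pairs in a family, and let $A\ge1$ bound the sum of (3.7) over the family for every $k'$. Ordering $q$-tuples by rank gives $E_X\mathcal N^q\le q!\,A^{q-1}E_X\mathcal N$. For the family in (d), both $A$ and $E_X\mathcal N$ are at most $n^{3/5}(\log n)^C$. A large $q$ proves (d).

For (e), note that $|\Gamma|\le2|y|$, that $\Gamma=0$ unless $|s|\le|y|+|y'|$, and that $\int\Gamma\,ds=2yy'$. The variables $s,y,y'$ are conditionally independent and normal. The last two have mean $O(\lambda)$ and variance one, while $s$ has mean $O(\sqrt N)$ and variance $n'\asymp N$. The density of $s$ is thus of order $N^{-1/2}$ near zero and has Lipschitz constant $O(1/N)$. It follows that

$$E_X\Delta_{ik}=O(1/N),\qquad E_X\Delta_{ik}^2\asymp N^{-1/2}.$$

By (b), the two sums in (e) have means $o(1)$ and $\asymp V_0$.

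Group the $I$-pairs into spatial blocks of length $\lambda$. For one block, (a), (b) and (3.7) give $E_X\mathcal N\le C\lambda V_0\log n$, and we may take

$$A\le C\log^3n\Big\{1+\sum_{j\le C\lambda m}(jn/m)^{-1/2}\Big\}\le C\log^3n .$$

Also $|\Delta_{ik}|\le C\log n\cdot1\{\text{critical}\}$ unless $|y|+|y'|>\log n$, an event that is negligible in every fixed moment. So the block sums of $\Delta_{ik}$ and of $\Delta_{ik}^2$ have $q$th absolute moments at most $\lambda V_0(\log n)^{C_q}$. The blocks have a bounded range of dependence, and Rosenthal's inequality bounds the $q$th central moments of the full sums by $V_0^{q/2}(\log n)^{C_q}$. A large $q$ proves (e).

Finally, Proposition 1 shows that $D$ takes values of both signs of order at least $N\lambda=n^{3/5}$. By Step 1 and (a), (b), (d), its oscillation on each $I$ is $O(m\log n)=o(n^{3/5})$. This proves (f).

*Step 3: resampling the jump times.* Fix $I$. If $k$ is the right member of an $I$-pair, put $X_k^*=X_i+2h_I$, where $i$ is its leftmost partner. Otherwise put $X_k^*=X_k$. Thus $X_k^*\le X_k\le X_k^*+2\ell$.

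Call two indices *linked* if their starred distance is within $4\ell$ of $2h_I$. Call an $I$-pair $(i,k)$ *free* if its members are linked only to each other and $X_i+h_I\in[a,b-\ell]$.

Let the right member of each free pair vary over $[X_k^*,X_k^*+2\ell]$, keeping all other design points and all errors fixed. These moves change neither the order of the points, nor the $I$-pairs, nor the starred positions, nor the free pairs. They therefore partition the sample space into boxes. Conditionally on a box, the times $h_{ik}$ of the free pairs are independent and uniform on $I$.

Suppose that a box contains a sample in $\mathcal G$, and use a superscript $\circ$ for that sample. We claim that, almost everywhere on the box,

$$D(h')=D^\circ(h')+O(\log n)\qquad\text{at every grid point }h', \tag{3.8}$$

$$D(h)=D^\circ(h_I)+\sum_{\text{free}}\Delta_{ik}^\circ1\{h_{ik}\le h\}+O(\log n)\qquad\text{for }h\in I. \tag{3.9}$$

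For (3.8), properties (a) and (c) show that only boundedly many terms of (3.6) appear, disappear, or change the membership of their windows. Among the others, at most $2n^{2/3}$ correspond to critical pairs, and these change by $O(N\ell)$ each. Every remaining term equals $\pm N(\bar Y_+-\bar Y_-)$ with a fixed sign and changes by $O(\ell)$. Since $n^{2/3}N\ell+n\ell\to0$, (3.8) follows.

For (3.9), properties (a) and (c) show that all but boundedly many jumps in $I$ come from free pairs. Replacing the free jumps by $\Delta^\circ_{ik}$ costs $O(mN\ell+m\log n/N)=o(1)$. By (d), the continuous variation on $I$ is $O(n^{2/3}N\ell)=o(1)$.

*Step 4: choosing the interval.* The interval in which $D$ changes sign depends on the sample, so we cannot simply condition on it. We use exponential weights in place of a hard choice, a device familiar from smooth approximations to maxima (Chatterjee, 2005). Let $d_I$ be the distance from zero to the segment joining the values of $D$ at the ends of $I$, and put

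$$\pi_I=\frac{\exp(-d_I/n^\delta)}{\sum_{I'}\exp(-d_{I'}/n^\delta)} .$$

By (3.8), $\pi_I$ varies by a factor of at most two on any box for $I$ that meets $\mathcal G$.

Let $B=n^{2\delta}$ and $L=\lceil n^\kappa\rceil$. Suppose that the box contains a sample of $\mathcal G$ with $d_I\le B/2$. By (e) and (3.9), Proposition 6 applies with $V\asymp V_0$. Each upward passage takes $D$ from negative to positive values and produces a valley. So the conditional probability of $\{M_n<L\}$ on the box is at most

$$\epsilon_n=C(LB^3/\sqrt{V_0}+B^{-2})\to0 .$$

On all other boxes, every sample in $\mathcal G$ has $\pi_I\le\exp(-n^\delta/2)$, because (f) makes the denominator of $\pi_I$ at least one. Since $\sum\pi_I=1$,

$$P(\mathcal G,\ M_n<L)=\sum_IE[\pi_I;\ \mathcal G,\ M_n<L]\le2\epsilon_n\sum_IE\pi_I+n^2e^{-n^\delta/2}\to0 .\qquad■$$

**Remark 1.** Theorems 1 and 2 place the critical Hölder smoothness at one. At that value, Theorem 1 covers the continuous, piecewise smooth kernels. We have not decided whether its conclusion holds for every Lipschitz kernel.

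**Remark 2.** The minimizer of $IAE$ is a benchmark for data-based rules when $r$ is known, as in a simulation. Under Theorem 1, an interval-reduction search finds it with probability tending to one. In the two examples, finding a local minimum does not certify a global one. We make no claim that the additional minima have an appreciably larger loss.

**Remark 3.** The exponent $1/20$ comes from keeping the resampled pairs nearly disjoint in Step 3. It is only a lower bound, and the exact order of $M_n$ for the uniform kernel is not determined here.
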